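# Quasi-Equivalence at the Minimum Width: Sharp Depth Bounds for ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, Lai and Wang showed that a ReLU network with $D$ inputs coincides, outside a set of measure $\delta$, with a network of width $(D+1)D^2$ whose depth does not depend on $\delta$. We determine how narrow the second network can be, and what the narrowest one costs. For $D\ge2$ the minimum width is $D$, and at this width the depth must in general grow as $\delta\to0$. First, we fix the target. Depth $O(\delta^{-1/(D-1)})$ suffices for every regression network, and this order is necessary whenever the target has a strict local extremum. For classification networks the optimal order is $\log(1/\delta)$. Second, we let the target vary. Converting a one-hidden-layer network with $m$ neurons to width $D$ takes depth $\Theta(m^{D+1}/\delta)$ in the worst case. In the plane, a network with $M$ simplices takes depth $\Theta(M^3/\delta)$. The proofs identify networks of width $D$ with ways of peeling a convex body by half-spaces.

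## 1. Introduction

A basic question in the theory of deep learning is how much width can be replaced by depth. Lu et al. (2017) proved that ReLU networks of bounded width are universal approximators, and later work located the threshold. For scalar functions of $D\ge2$ variables, the minimum width is $D+1$ for uniform approximation (Hanin and Sellke, 2017) and for approximation in $L^p(\mathbb R^D)$ (Park et al., 2021). For $L^p$ approximation on a cube it is $D$, as shown by Cai (2023) for leaky ReLU and by Kim et al. (2024) for ReLU.

Fan et al. (2020) argued that converting one network into another calls for more than universal approximation. Their *quasi-equivalence* requires two networks to be exactly equal outside a set of measure $\delta$. If the target is affine on $M$ simplices, their deep network has width $(D+1)D^2$ and depth $O((D+1)M)$, and it uses shortcuts. They stress that its size does not change with $\delta$. This leaves two questions: how far can the width be reduced, and does the independence of $\delta$ survive?

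We answer both through one geometric description. A network of width $D$ has no spare coordinate, so each of its neurons cuts a cap off a shrinking convex body and flattens the cap along a line. Conversely, any suitably oriented sequence of such cuts can be carried out by a network. Its depth is therefore governed by the number of caps. We count caps from two perspectives. In the first, the target is fixed and $\delta\to0$ (Table 1).

**Table 1.** Depth needed for a fixed target. At width $D$, the upper bounds hold for all targets, the lower bounds hold for suitable targets, and the constants depend on the target.

| Width | Regression | Classification |
|---|---|---|
| $D+1$ (Proposition 3) | $O(M)$ | $O(M)$ |
| $D$ (Theorems 1 and 2) | $\Theta(\delta^{-1/(D-1)})$ | $\Theta(\log(1/\delta))$ |

In the second perspective, the bound may depend on the target only through its size, as in Fan et al. (2020). Table 2 gives the order in the size and in $\delta$ jointly.

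**Table 2.** Worst-case depth at width $D$. The constants depend only on $D$.

| Target | Depth |
|---|---|
| One hidden layer of $m$ neurons (Theorem 3) | $\Theta(m^{D+1}/\delta)$ |
| $M$ simplices, $D=2$ (Corollary 2) | $\Theta(M^3/\delta)$ |

Our main contribution is the matching upper and lower bounds at width $D$. They also give the optimal $L^p$ rate for piecewise linear targets at this width (Corollary 1).

The closest earlier work is that of Kim et al. (2024). They observed that a layer of width $D$ can project a half-space onto its boundary, and they used such layers to cut a cube into small pieces and collapse each piece to a point. We borrow this operation. Their approximants are piecewise constant outside a small set, so they do not give quasi-equivalence for regression. The convex region on which all neurons are active already appears in the lower bound of Hanin and Sellke (2017). With more room, a one-hidden-layer network can be rewritten exactly at width $D+2$ and depth $O(m)$ (Hanin, 2019). Further conversions at larger widths are given by Vardi et al. (2022) and Stier (2026), and depth upper bounds for narrow networks with Sobolev targets appear in arXiv:2612.08525. We know of no earlier matching depth bounds at width $D$.

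## 2. Quasi-Equivalence by Convex Peeling

### 2.1 Preliminaries

Throughout, $D\ge2$, $\sigma(t)=\max\{0,t\}$ and $\Omega=[-1,1]^D$. The Lebesgue measure $\mathfrak m$ is normalized so that $\mathfrak m(\Omega)=1$. All constants may depend on $D$. The *cells* of a finite family of hyperplanes are the components of the complement of their union.

**Definition 1.** A *regression network* of width $W$ and depth $L$ is a scalar function $f=T_L\circ\sigma\circ\cdots\circ\sigma\circ T_1$, where the $T_i$ are affine and each hidden layer has at most $W$ neurons. There are no shortcuts. A *classification network* is a function $\mathbf 1[f>0]$. For a network $h$, let $L_W(h,\delta)$ be the least depth of a network $H$ of the same type and of width $W$ with $\mathfrak m\{x\in\Omega:H(x)\ne h(x)\}<\delta$.

Every network is affine on the cells of some finite family of hyperplanes. Every continuous piecewise linear function is a regression network (Arora et al., 2018).

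**Definition 2 (Peeling).** A *peeling* of a convex set $X$ is a sequence of affine functions $a_1,\dots,a_n$, possibly constant, whose *caps*
$$C_i=\{x\in X: a_1(x)\le0,\dots,a_{i-1}(x)\le0,\ a_i(x)>0\}$$
cover $X$. It is *upward* if $\partial a_i/\partial x_D>0$ for all $i$. For $v\ne0$, a function is *$v$-invariant on $C$* if it is constant on the intersection of $C$ with each line parallel to $v$.

**Proposition 1.** For every network $H$ of width $D$ and depth $L$, there is a peeling of $\Omega$ with at most $DL$ caps such that $H$ is $v_i$-invariant on $C_i$ for some $v_i\ne0$.

*Proof.* Pad the hidden layers to $D$ neurons and apply the $D(L-1)$ ReLUs one at a time. Let $A_i:\mathbb R^D\to\mathbb R^D$ be the affine map giving the state just before the $i$-th ReLU when all earlier ReLUs are replaced by the identity. Let $-a_i$ be the coordinate of $A_i$ on which this ReLU acts.

On $C_i$, the true state just after this ReLU is $A_i(x)$ with one coordinate replaced by zero. This affine map has rank below $D$, and we take $v_i$ in the kernel of its linear part. Finally, append the constant function $1$ to the sequence. On the last cap the output before thresholding is affine, so it too has an invariant direction. ∎

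We will use the following consequence of Fubini's theorem:

$(\ast)$ If on a convex set $H$ is $v$-invariant and $h$ is affine with $\nabla h\cdot v\neq0$, then $H\ne h$ almost everywhere on that set.

**Definition 3.** A function has *size at most $s$* if it is affine on each of finitely many open polyhedra $\{b_{j1}>0,\dots,b_{jr_j}>0\}$ whose closures cover its domain, where the $b_{jl}$ are nonconstant affine functions and $\sum_j(r_j+1)\le s$. The hyperplanes $\{b_{jl}=0\}$ are its *walls*. The function is *cylindrical* if some $v\ne0$ is parallel to all walls and orthogonal to the gradients of all pieces.

**Proposition 2.** Take an upward peeling of $\Omega$ with $n$ caps. Suppose that on each cap, $\tilde h$ equals a cylindrical function on $\mathbb R^D$ of size at most $s$. Then for every $\eta>0$, a regression network of width $D$ and depth $O(ns)$ equals $\tilde h$ outside a set of measure less than $\eta$. The implied constant depends only on $D$.

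The next statement explains why $D$ is the critical width.

**Proposition 3.** (i) If $W<D$ and $\delta\le2^{-D}$, then no network of width $W$ equals $\|x\|_1$ outside a set of measure less than $\delta$. (ii) If a network $h$ is affine on the interiors of $M$ simplices covering $\Omega$, then $L_{D+1}(h,\delta)=O(M)$, uniformly in $h$ and $\delta$.

For (i), the first layer has a kernel direction $v$, and $(\ast)$ applies on the orthant whose signs agree with those of $v$. Part (ii) and Proposition 2 are proved in Appendix A.

### 2.2 Motivating Example

Let $h(x)=|x_1|+|x_2|$. Adjacent quadrants have different invariant directions, so a cap that crosses an axis is wrong on one side of it. To keep the crossings small, shrink the diamond $\{h\le r\}$ in steps of $t$, cutting one side at a time. Each cap lies in one quadrant except for corners of area $O(t^2)$. Thus $O(1/t)$ caps give error $O(t)$. In the other direction, every peeling has to reach the origin, and advancing along an axis by $t$ should cost an area of order $t^2$.

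The next two lemmas make these observations precise in every dimension.

**Lemma 1.** Let $\ell_1,\dots,\ell_m$ be affine functions with unit gradients, and put
$$G=\sum_j|\ell_j|+(m+1)x_D.$$
Let $I_i=(r_i,r_{i-1}]$, $1\le i\le N$, be consecutive intervals of lengths $t_i$ covering $G(\Omega)$. Let $Z$ range over the nonempty intersections of $\operatorname{int}\Omega$ with the cells of the hyperplanes $\{\ell_j=0\}$, and let $s_j(Z)$ be the sign of $\ell_j$ on $Z$. Then there is an upward peeling of $\Omega$, with one cap $C_{i,Z}$ for each pair satisfying $G(\overline Z)\cap I_i\ne\emptyset$, such that
$$G(x)\in I_i\quad\text{and}\quad s_j(Z)\ell_j(x)>-t_i/2\ \text{ for all }j,\qquad x\in C_{i,Z}.\tag{1}$$

*Proof.* Put $g_Z=\sum_js_j(Z)\ell_j+(m+1)x_D$. Then $\partial g_Z/\partial x_D\ge1$, and
$$G-g_Z=2\sum_j\sigma(-s_j(Z)\ell_j)\ge0,$$
with equality on $\overline Z$. Use the functions $g_Z-r_i$ in order of increasing $i$. A point with $G(x)\in I_i$ survives all cuts with a smaller index, because $g_Z\le G$. It is removed at index $i$, because it lies in some $\overline Z$. Hence the caps cover $\Omega$. On $C_{i,Z}$ we have $G\in I_i$ and $G-g_Z<t_i$, which gives (1). ∎

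**Lemma 2.** Let $P$ be a polytope containing the open ball $B(0,\beta)$. For any peeling with $n$ caps of a convex set containing $P$, there are numbers $1=\rho_0\ge\dots\ge\rho_n=0$ with the following property. Whenever $\Delta_i=\rho_{i-1}-\rho_i>0$, some vertex $e$ of $P$ satisfies
$$\rho_ie+\Delta_i\,B(e/2,\beta/2)\subset C_i.\tag{2}$$

*Proof.* Let $\rho_i$ be the largest $\rho\in(0,1]$ such that $a_1,\dots,a_i\le0$ on $\rho P$, or $0$ if there is none. Since the origin lies in a cap, $\rho_n=0$.

Suppose $\Delta_i>0$. Write $a_i(x)=w\cdot x-b$, and let the vertex $e$ maximize $w\cdot x$ on $P$. A point of the ball in (2) has the form $x=\rho_ie+\Delta_i(e+y)/2$ with $|y|<\beta$. It lies in $\rho_{i-1}P$, so it survives the earlier cuts.

By the definition of $\rho_i$, we have $\rho\,w\cdot e>b$ for $\rho_i<\rho\le\rho_{i-1}$. If $w=0$, this says that $a_i>0$ everywhere. Otherwise $w\cdot e\ge\beta|w|>|w\cdot y|$, and so $w\cdot x>\rho_i\,w\cdot e\ge b$. ∎

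### 2.3 Optimal Depth for a Fixed Network

In this subsection, constants may also depend on $h$. The example loses a neighborhood of every crease of $h$. In higher dimensions this is wasteful, since all pieces around a two-dimensional face share an invariant direction. The next lemma confines the error to the edges for regression, and to the vertices for classification.

**Lemma 3.** Let $h$ be a regression network and $k=2$, or a classification network and $k=1$. There are a Lipschitz function $G$, a finite union $\Sigma$ of $(k-1)$-dimensional polytopes, and a constant $K$ with the following property. For any consecutive intervals $I_1,\dots,I_N$ as in Lemma 1, there is a function $\tilde h$ such that:

1. For every $\eta>0$, a regression network of width $D$ and depth at most $KN$ equals $\tilde h$ outside a set of measure less than $\eta$.
2. For almost every $x\in\Omega$ with $G(x)\in I_i$, either $\tilde h(x)=h(x)$ or $\operatorname{dist}(x,\Sigma)\le Kt_i$.
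3. In the regression case, $|\tilde h(x)-h(x)|\le Kt_i$ for these $x$.

*Proof.* Choose a finite family $\mathcal A$ of hyperplanes, including those bounding $\Omega$, on whose cells $h$ is affine. In the classification case $h$ is then constant on the cells. The family divides $\Omega$ into polytopes. Let $\Sigma$ be the union of their $(k-1)$-dimensional faces.

*Local models.* Let $F$ be a $k$-dimensional face, and let $\mathcal A_F$ consist of the hyperplanes of $\mathcal A$ containing $F$. Let $U_F$ be the set of points lying strictly on the same side as the relative interior of $F$ of every other hyperplane of $\mathcal A$. Each cell of $\mathcal A_F$ meets $U_F$ in exactly one cell of $\mathcal A$, whose closure contains $F$. Extending the affine pieces of $h$ from these cells gives a function $h_F$ on $\mathbb R^D$, with walls $\mathcal A_F$, that equals $h$ almost everywhere on $U_F$.

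The function $h_F$ is cylindrical. For classification, take $v$ along the edge $F$. For regression, all its pieces agree on the two-dimensional face $F$, so some $v\ne0$ parallel to $F$ is orthogonal to all their gradients. In this case $h_F$ is also Lipschitz, because it is the conical extension of $h$ about a relative interior point of $F$.

*The peeling.* Take the barycentric subdivision of the polytopes. Each of its simplices is $S=\operatorname{conv}(p_0,\dots,p_D)$, where the $p_j$ are the barycenters of a chain of faces $F_0\subset\dots\subset F_D$ with $\dim F_j=j$. Apply Lemma 1 to the facet hyperplanes of all these simplices. Each $Z$ lies in one simplex $S$. On $C_{i,Z}$ define $\tilde h=h_F$, where $F=F_k$ is taken from the chain of $S$. There are $O(N)$ caps, so Proposition 2 gives the first assertion.

*The error.* Let $x\in C_{i,Z}$. By (1), the barycentric coordinates of $x$ in $S$ are at least $-O(t_i)$. Hence some $x'=\sum_j\lambda_jp_j\in S$ satisfies $|x-x'|=O(t_i)$. In the regression case $h_F=h$ on $S$, and the third assertion follows because both functions are Lipschitz.

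Now suppose $x\notin U_F$. Then some hyperplane $\{\ell=0\}$ of $\mathcal A$ has $\ell(x)\le0$, while $\ell>0$ on the relative interior of $F$. Since $\ell\ge0$ on $F_D$, we have $\ell(p_j)\ge0$ for all $j$ and $\ell(p_j)>0$ for $j\ge k$. As $\ell(x')=O(t_i)$, it follows that $\sum_{j\ge k}\lambda_j=O(t_i)$. Thus $x'$, and hence $x$, lies within $O(t_i)$ of $F_{k-1}\subset\Sigma$. This proves the second assertion. ∎

#### 2.3.1 Regression Networks

**Theorem 1 (Regression Networks at Width $D$).** Every regression network $h$ satisfies
$$L_D(h,\delta)=O(\delta^{-1/(D-1)})\qquad(\delta\to0).$$
If $h$ has a strict local maximum or minimum in the interior of $\Omega$, then $L_D(h,\delta)=\Theta(\delta^{-1/(D-1)})$.

*Proof.* Apply Lemma 3 with $O(1/t)$ intervals of length $t$. The $Kt$-neighborhood of finitely many segments has measure $O(t^{D-1})$. Taking $t$ to be a small multiple of $\delta^{1/(D-1)}$ gives the upper bound.

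For the lower bound, we may translate and change sign so that $h$ has a strict local minimum $h(0)=0$. On a small ball about $0$ inside the domain, $h$ equals a positively homogeneous function $f$. This function is positive away from $0$ and linear on each of finitely many closed, full-dimensional polyhedral cones covering $\mathbb R^D$. For small $\gamma>0$, the polytope $P=\operatorname{conv}\{f\le\gamma\}$ lies in this ball and contains some $B(0,\beta)$.

Let $e$ be a vertex of $P$. The gradients of $f$ on the cones containing $e$ span $\mathbb R^D$. Otherwise $f$ would be constant on a short segment with midpoint $e$, and this segment would lie in $P$. By compactness, there is $c>0$ such that for every vertex $e$ and unit vector $v$, some cone $\Gamma\ni e$ has $|\nabla f|_\Gamma\cdot v|\ge c$. After decreasing $c$, each of the finitely many sets $\Gamma\cap B(e/2,\beta/2)$ with $e\in\Gamma$ contains a ball of radius $c$.

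Let $H$ have width $D$ and depth $L$. Apply Proposition 1, with unit vectors $v_i$, and then Lemma 2. A convex cone is closed under addition, so (2) shows that $C_i$ contains a ball of radius $c\Delta_i$ on which $h$ is linear with $|\nabla h\cdot v_i|\ge c$. These balls are disjoint, and $\sum_i\Delta_i=1$. By $(\ast)$ and convexity,
$$\mathfrak m\{H\ne h\}\ \ge\ c'\sum_{i=1}^n\Delta_i^D\ \ge\ c'n^{1-D}\ \ge\ c'(DL)^{1-D}.$$
This is the lower bound. ∎

**Corollary 1.** Let $1\le p<\infty$. Networks of width $D$ and depth at most $L$ approximate any regression network $h$ in $L^p(\Omega)$ with error $O(L^{-1-(D-1)/p})$. This order is optimal whenever $h$ has a strict local extremum in the interior of $\Omega$.

*Proof.* In the construction above, $\tilde h-h$ is $O(t)$ and vanishes outside a set of measure $O(t^{D-1})$. Two further layers clip the output to the range of $h$, so the additional exceptional set of measure $\eta$ contributes arbitrarily little. This gives the upper bound.

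On each ball in the lower bound, $H$ is constant along the chords parallel to $v_i$, while $h$ has slope at least $c$ in absolute value. Hence the integral of $|H-h|^p$ over the ball is at least $c''\Delta_i^{D+p}$. The sum is at least $c''(DL)^{1-D-p}$. ∎

**Remark 1.** Theorem 1 applies to $\|x\|_1$, a network with only $2D$ hidden neurons. With Proposition 3, it shows that a depth independent of $\delta$ is available for all targets exactly when the width is at least $D+1$.

#### 2.3.2 Classification Networks

Fan et al. (2020) obtain the same bounds for classification as for regression. At width $D$, classification is exponentially cheaper.

**Theorem 2 (Classification Networks at Width $D$).** Every classification network $h$ satisfies $L_D(h,\delta)=O(\log(1/\delta))$ as $\delta\to0$. For some classification network, $L_D(h,\delta)=\Theta(\log(1/\delta))$.

*Proof.* Here the set $\Sigma$ of Lemma 3 is finite. Put $K'=K\operatorname{Lip}(G)$ and fix a small $t>0$. Start from one interval covering $G(\Omega)$. Bisect an interval $I$ whenever $|I|>t$ and $\operatorname{dist}(I,G(\Sigma))\le K'|I|$. Only $O(1)$ intervals of each length are bisected, so the process ends with $N=O(\log(1/t))$ intervals.

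If $G(x)\in I_i$ and $\operatorname{dist}(x,\Sigma)\le Kt_i$, then $\operatorname{dist}(I_i,G(\Sigma))\le K't_i$, which forces $t_i\le t$. The error set of $\tilde h$ therefore has measure $O(t^D)$, and the upper bound follows.

For the lower bound, let $P=\{\|x\|_1\le1\}$, $\beta=D^{-1/2}$ and $\kappa=\beta/4$. For each vertex $e$, choose $D$ hyperplanes through the origin that meet $B(e/2,\kappa)$ and have independent normals. This is possible because the admissible normals form a nonempty open set. Let $\{\ell_j=0\}$ be the distinct hyperplanes chosen, and set $h=\mathbf 1[\prod_j\ell_j>0]$. This is a classification network, since $\operatorname{sgn}(\prod_j\ell_j)\min_j|\ell_j|$ is continuous and piecewise linear.

We claim that a $v$-invariant function on $B(e/2,\kappa)$ differs from $h$ on a set of measure at least $c>0$, uniformly in $v$ and $e$. On each of the $D$ hyperplanes chosen for $e$, center a small ball inside $B(e/2,\kappa)$ that meets none of the other hyperplanes. One of the $D$ hyperplanes makes an angle with $v$ that is bounded below. Every line parallel to $v$ that crosses it within half the radius of its small ball contains two segments of fixed length, on which $h$ is $0$ and $1$ respectively. A $v$-invariant function is wrong on one of them, and Fubini's theorem proves the claim.

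Let $H$ have width $D$ and depth $L$, and apply Proposition 1 and Lemma 2. Let $i$ be the first index with $\rho_i\le\kappa\rho_{i-1}$. Then $\rho_{i-1}\ge\kappa^{i-1}\ge\kappa^{DL}$, and the ball in (2) contains $\rho_{i-1}B(e/2,\kappa)$. Since $h$ is invariant under dilations, the claim gives $\mathfrak m\{H\ne h\}\ge c\kappa^{D^2L}$. ∎

## 3. Quasi-Equivalence Extended to All Networks of a Given Size

### 3.1 Preliminaries

From now on, constants depend only on $D$. We need one classical inequality, one property of generic weights, and a planar configuration.

**Proposition 4 (Wirtinger's inequality; see Hardy et al., 1952).** If a Lipschitz function $d$ on $\mathbb R$ vanishes outside an interval of length $\lambda$, then $\int d^2\le(\lambda/\pi)^2\int d'^2$.

**Proposition 5.** For a dense set of matrices $A\in\mathbb R^{m\times D}$, every $v\ne0$ satisfies $s^\top Av=0$ for at most $2^{D-1}$ vectors $s\in\{0,1\}^m$.

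*Proof.* For each $S\in\{0,1\}^{D\times m}$ of rank $D$, the polynomial $\det(SA)$ in the entries of $A$ is nonzero. Choose $A$ outside the zero sets of these polynomials. The vectors $s$ with $s^\top Av=0$ then span a space of dimension below $D$. Such a space projects injectively onto at most $D-1$ of the coordinates, so it contains at most $2^{D-1}$ binary vectors. ∎

**Definition 4.** Let $q\ge1$ and $\mu\ge12$ be integers, and let $0<\theta<\pi/\mu$. The *bundles* are the $2\mu$ angular intervals $[j\pi/\mu,\ j\pi/\mu+\theta]$. Divide each bundle into $2q$ equal subintervals. The corresponding open sectors of the unit disc are the *thin sectors*. They are bounded by $(2q+1)\mu$ lines through the origin.

### 3.2 Motivating Example

Consider a planar target with creases along $\mu$ equally spaced lines through the origin. The boundary of a convex body turns by $2\pi$ in total, so it can turn by about $1/\mu$ at each crease. A cap of height $t$ then overshoots a crease by about $\mu t$ and loses an area of about $\mu t^2$. Reaching the origin takes about $\mu/t$ caps and loses an area of about $\mu^2t$. This suggests that $\mu^3/\delta$ caps are needed.

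This count is only a heuristic, since a peeling might concentrate its curvature wherever it is about to cut. The proof rules this out by tracking the area of the polar body. Polar volumes have been used to count caps in polytope approximation (Arya et al., 2012). The bundles are needed because, in higher dimensions, one cap can be correct on several adjacent cells.

### 3.3 Optimal Width-to-Depth Conversion

**Lemma 4.** Take a peeling of the closed unit disc and a measurable planar set $E$ of area $|E|\le\mu\theta/384$. Assign to each cap at most $q$ thin sectors. Suppose that the intersection of each cap with each thin sector not assigned to it lies in $E$, up to a null set. Then the number $n'$ of caps with a nonempty assignment satisfies
$$n'\ge\frac{\mu^2}{72^2\,q\,\theta}.$$

*Proof.* Let $N$ be the first index for which $\{a_N>0\}$ meets $B(0,1/2)$. For $i<N$ we can write $\{a_i>0\}=\{z:p_i\cdot z>1\}$ with $|p_i|\le2$. The set $\{a_N>0\}$ contains a half-plane $\{p_N\cdot z>1\}$ with $|p_N|=2$. Shrink the $N$-th cap to its part in this half-plane, and discard the later caps. Define
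$$\lambda_i(\alpha)=p_i\cdot(\cos\alpha,\sin\alpha),\qquad u_0=1,\qquad u_i=\max\{u_{i-1},\lambda_i\},\qquad d_i=u_i-u_{i-1}.$$
Then $1\le u_i\le2$. In polar coordinates, the $i$-th cap is $\{1/u_i(\alpha)<r\le1/u_{i-1}(\alpha)\}$.

**Step 1: an energy bound.** Put $\mathcal E(u)=\int_0^{2\pi}(u^2-u'^2)\,d\alpha$. For $u=u_i$ this is twice the area of the polar of the remaining body. Where $d_i>0$ we have $u_i=\lambda_i$ and $u_{i-1}=\lambda_i-d_i$. Elsewhere $d_i'=0$ almost everywhere. Therefore
$$\mathcal E(u_i)-\mathcal E(u_{i-1})=2\int(\lambda_id_i-\lambda_i'd_i')+\int(d_i'^2-d_i^2).$$
The first integral vanishes on integrating by parts, because $\lambda_i''=-\lambda_i$. The function $d_i$ vanishes outside the arc $\{\lambda_i>1\}$, whose length is at most $2\pi/3$. By Proposition 4, the second integral is at least $\frac59\int d_i'^2$. Since $\mathcal E(u_0)=2\pi$ and $\mathcal E(u_N)\le8\pi$,
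$$\sum_{i\le N}\int d_i'^2\le\frac{54\pi}{5}<36.\tag{3}$$

**Step 2: the required progress.** Let $T$ be the integral of $\sum_id_i=u_N-1$ over all bundles. On an arc of length $\pi/3$ we have $u_N-1\ge\lambda_N-1\ge\sqrt3-1>1/2$. This arc contains at least $\mu/3-2\ge\mu/6$ bundles. Hence
$$T\ge\mu\theta/12.\tag{4}$$

**Step 3: the progress of one cap.** Let $W_i$ be the union of the subintervals whose sectors are not assigned to cap $i$. The part of this cap over $W_i$ has area
$$\frac12\int_{W_i}(u_{i-1}^{-2}-u_i^{-2})\ge\frac18\int_{W_i}d_i.$$
The caps are disjoint, so $\sum_i\int_{W_i}d_i\le8|E|$.

For each bundle $J$ we have $|J\setminus W_i|\le\theta/2\le|J\cap W_i|$. Since $d_i\le\min_Jd_i+\int_J|d_i'|$ on $J$, it follows that
$$\int_{J\setminus W_i}d_i\le\int_{J\cap W_i}d_i+\frac\theta2\int_J|d_i'|.$$
We need this only for the at most $q$ bundles that contain a subinterval assigned to cap $i$. By the Cauchy–Schwarz inequality, their last terms sum to at most $\frac12\sqrt q\,\theta^{3/2}\|d_i'\|_2$. Summing over the caps, and using Cauchy–Schwarz again with (3), we get
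$$T\le16|E|+3\sqrt{qn'}\,\theta^{3/2}.$$
Finally, $16|E|\le\mu\theta/24$, so (4) gives $\sqrt{qn'\theta}\ge\mu/72$. ∎

**Theorem 3 (Wide Networks at Width $D$).**

1. Let $m\ge1$ and $0<\delta<1$. If a network $h$ is affine on the part in $\Omega$ of each cell of $m$ hyperplanes, then $L_D(h,\delta)=O(m^{D+1}/\delta)$. This applies to every regression network with one hidden layer of $m$ neurons.
2. Let $m\ge12(2^D+D)$ and $0<\delta\le2^{-11}$. There is a network $h(x)=\sum_j\sigma(w_j\cdot x+b_j)$ with at most $m$ neurons such that $L_D(h,\delta)\ge c_Dm^{D+1}/\delta$, where $c_D>0$.

*Proof.* **Upper bound.** Apply Lemma 1 to the $m$ hyperplanes, with intervals of length $t=\delta/(m\sqrt D)$. On $C_{i,Z}$, let $\tilde h$ be the affine function that equals $h$ on $Z$. It is cylindrical and has size one. By (1), $\tilde h=h$ outside the slabs $\{|\ell_j|<t/2\}$. Each slab has measure at most $t\sqrt D/2$, so their union has measure at most $\delta/2$.

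It remains to count the caps. There are at most $(m+1)^D$ sets $Z$, and at most $(m+1)^{D-1}$ of them meet a given hyperplane $\{x_l=r\}$. Integrating over $r$ and summing over $l$ gives $\sum_Z\operatorname{diam}Z\le2D(m+1)^{D-1}$. Since $\operatorname{Lip}(G)\le2m+1$, the number of caps is at most
$$\sum_Z\Big(\frac{(2m+1)\operatorname{diam}Z}{t}+2\Big)=O(m^{D+1}/\delta).$$
Proposition 2, with $\eta=\delta/2$, completes this part.

**Lower bound.** Set
$$q=2^{D-1},\qquad\mu=\lfloor m/(2^D+D)\rfloor,\qquad\theta=6144\,\delta/\mu.$$
Then $\mu\ge12$ and $\theta\le3/\mu<\pi/\mu$. Write $x=(z,y)\in\mathbb R^2\times\mathbb R^{D-2}$. Take the $(2q+1)\mu$ hyperplanes given by the lines of Definition 4 in the $z$-plane. Add the $(D-2)(\mu-1)$ hyperplanes that divide the $y$-cube into $\mu^{D-2}$ equal open subcubes $Q$. (For $D=2$ there is one trivial subcube.) These are at most $m$ hyperplanes. Each product of a thin sector and a subcube lies in one of their cells, and different products lie in different cells.

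Choose affine functions defining these hyperplanes. Perturb their gradients so that the matrix with rows $w_j$ satisfies Proposition 5, and so that the sign pattern changes on a set of measure at most $\delta$. Let $h$ be the sum of the ReLUs of the perturbed functions. Where the activation pattern is $s\in\{0,1\}^{m'}$, with $m'\le m$ the number of neurons, its gradient is $\sum_js_jw_j$.

Suppose that $H$ has width $D$ and depth $L$, and that $\mathfrak m\{H\ne h\}<\delta$. Let $E\subset\Omega$ consist of the points where $H\ne h$ or where the sign pattern changed, so that $\mathfrak m(E)\le2\delta$. Take the peeling of Proposition 1. Call an unperturbed cell *permitted* for cap $i$ if its pattern $s$ satisfies $\sum_js_jw_j\cdot v_i=0$. Each cap has at most $q$ permitted cells. By $(\ast)$, its intersection with any other cell lies in $E$, up to a null set.

Let $n_Q$ be the number of caps that have a permitted cell over $Q$. Then
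$$\sum_Qn_Q\le qDL.\tag{5}$$
The planar slices $E_y$ have average area at most $8\delta$. Hence $|E_y|\le16\delta=\mu\theta/384$ for at least half of all $y$. At least half of the subcubes therefore contain such a $y$ for which the above inclusions in $E$ also hold in the slice, up to planar null sets.

For such $Q$ and $y$, restrict the peeling to the disc $\{|z|\le1\}\times\{y\}$. Assign to each cap the thin sectors whose product with $Q$ lies in one of its permitted cells. Lemma 4 gives $n_Q\ge\mu^2/(72^2q\theta)$. Together with (5),
$$qDL\ \ge\ \frac{\mu^{D-2}}2\cdot\frac{\mu^3}{72^2\cdot6144\,q\,\delta}.$$
Since $\mu\ge m/(2^{D+1}+2D)$, the theorem follows. ∎

**Corollary 2.** If a network $h$ is affine on the interiors of $M$ simplices covering $\Omega$, then $L_D(h,\delta)=O(M^{D+1}/\delta)$. For $D=2$, $M\ge148$ and $\delta\le2^{-11}$, the worst case is $\Theta(M^3/\delta)$.

*Proof.* The simplices have at most $(D+1)M$ facet hyperplanes, which gives the upper bound. For $D=2$, all lines in the lower-bound example pass through the origin, also after the perturbation. The example is therefore affine on at most $2m+4$ triangles covering the square. Take $m=\lfloor(M-4)/2\rfloor$. ∎

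**Remark 2.** Theorems 1 and 3 are consistent, because the hard network in Theorem 3 depends on $\delta$. For $D\ge3$, it follows that the constant in Theorem 1 cannot be bounded in terms of $M$ and $D$ alone.

## 4. Discussions

**The Source of the Cost.** A one-hidden-layer network has $O(m)$ parameters, and depth $O(m)$ reproduces it at width $D+2$. Removing two neurons per layer raises the depth to order $m^{D+1}$, even for a fixed $\delta=2^{-11}$. Parameter counting cannot detect this increase. It arises because the unprocessed part of the domain must remain convex.

**Scope of the Bounds.** The lower bounds allow arbitrary real weights, and the upper bounds do not control the weights. Proposition 1 uses both the absence of shortcuts and the fact that ReLU erases negative inputs. It does not apply to residual networks or to leaky ReLU.

**Remaining Questions.** For $D\ge3$ we have found the optimal exponent of $m$, but not that of $M$. We also have not classified the rates for fixed regression networks without a strict local extremum, which may be smaller than the rate in Theorem 1.

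## 5. Conclusion

The deep network of Fan et al. (2020) can be replaced by a plain feedforward network of width $D$, and by none narrower. Their independence of $\delta$ persists down to width $D+1$ and fails at width $D$. There the optimal depth has order $\delta^{-1/(D-1)}$ for fixed regression networks, $\log(1/\delta)$ for fixed classification networks, and $m^{D+1}/\delta$ over all one-hidden-layer networks with $m$ neurons.

## Appendix A. Proofs of Propositions 2 and 3(ii)

**Outline.** We regard a narrow network as moving points in $\mathbb R^W$, where $W\ge2$. A cap is first flattened along its invariant direction. Each piece of the flattened cap is then carried around the remaining body to a hyperplane far below it, where one coordinate stores the output.

For an affine function $a$ and a vector $w$ with $\nabla a\cdot w=1$, define the *projection*
$$T_{a,w}(x)=x-\sigma(a(x))\,w.$$
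It fixes $\{a\le0\}$ and maps $\{a>0\}$ into $\{a=0\}$.

On a compact set, a projection costs one hidden layer of width $W$ (Kim et al., 2024). Indeed, choose an invertible affine map $A$ whose first coordinate is $-a$, and whose other coordinates are constant along $w$ and positive on the set. Then $T_{a,w}=A^{-1}\circ\sigma\circ A$ there. Consecutive affine maps merge, so it suffices to count projections.

**Lemma 5.** Let $Y\subset\mathbb R^W$ be compact, and let $a,a'$ be nonconstant affine functions with $a<0$ and $a'\le0$ on $Y$. Let $F\subset\{a=0\}$ be compact, and let $\varphi:\{a=0\}\to\{a'=0\}$ be affine. Then a composition of $O(W^2)$ projections fixes $Y$ pointwise and equals $\varphi$ on $F$.

*Proof.* **Step 1.** We move $F$ into $\{a'=1\}$ by an affine isomorphism of hyperplanes. Suppose first that $\nabla a$ and $\nabla a'$ are independent, and choose $\eta>0$ with $a\le-\eta$ on $Y$. The map $T_{a+\eta,w}$ fixes $Y$ and translates $F$ by $-\eta w$. We can choose $w$ so that the translate lies in $\{a'>1\}$. Then apply $T_{a'-1,w'}$ with $\nabla a\cdot w'\ne0$.

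If the gradients are dependent, choose an affine $a''$ with $a''\le0$ on $Y$ and with gradient independent of theirs. Move $F$ first into $\{a''=1\}$ and then into $\{a'=1\}$.

**Step 2.** Use affine coordinates $(\xi,\zeta)\in\mathbb R^{W-1}\times\mathbb R$ with $\zeta=a'$. It remains to realize $(\xi,1)\mapsto(\psi(\xi),0)$ on a compact set, for a given affine map $\psi$. By Gaussian elimination, $\psi$ is a composition of $O(W^2)$ maps $\xi\mapsto\xi+b(\xi)u$, with $b$ an affine function and $u$ a vector. This includes singular $\psi$.

So it suffices to realize $(\xi,c)\mapsto(\xi+b(\xi)u,c')$ for any $c>c'\ge0$. Choose $c>c_1>c_2>c'$. Choose $\varepsilon>0$ so small that $c_2<c_1+\varepsilon b(\xi)<c$ on the moving set and on $Y$. Apply three projections, each of which fixes $Y$:

1. Project $\{\zeta>c_1+\varepsilon b(\xi)\}$ along $(0,1)$. The point becomes $(\xi,\ c_1+\varepsilon b(\xi))$.
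2. Project $\{\zeta>c_2\}$ along $(-u/\varepsilon,1)$. The point becomes $(\xi+b(\xi)u+u_0,\ c_2)$, where $u_0=(c_1-c_2)u/\varepsilon$.
3. Project $\{\zeta>c'\}$ along $(u_0/(c_2-c'),1)$. The point becomes $(\xi+b(\xi)u,\ c')$. ∎

Now let $(\xi,\zeta)$ be the standard coordinates, with $\zeta$ the last one. For $R\ge1$, we store a number $y$ as the point $\tau(y)=(y,0,\dots,0,-R)\in\mathbb R^W$.

**Lemma 6.** Let $Y\subset\{-R\le\zeta\le1\}$ be compact. Let $\psi$ have size at most $s$, and let $X\subset\mathbb R^{W-1}$ be a compact subset of its domain that avoids its walls. Then a composition of $O(W^2s)$ projections fixes $Y$ and maps $(\xi,3)$ to $\tau(\psi(\xi))$ for every $\xi\in X$.

*Proof.* Each point of $X$ lies in one of the open polyhedra of $\psi$. We treat the polyhedra in turn. The unfinished points are kept at a common height $c\in(2,3]$ with their $\xi$ unchanged, and the finished points are added to $Y$.

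Let $S=\{b_1>0,\dots,b_r>0\}$ be the next polyhedron. Choose $\varepsilon>0$ so that $c+\varepsilon b_l(\xi)>2$ on $X$ and on $Y$, for all $l$. Project the $r$ half-spaces $\{\zeta>c+\varepsilon b_l(\xi)\}$ along $(0,1)$. This fixes $Y$. The unfinished points over $S$ stay at height $c$, and the other unfinished points move to heights in $(2,c)$. Both sets are compact, because $X$ avoids the walls.

Apply Lemma 5 with $a=\zeta-c$ and $a'=-\zeta-R$, fixing both $Y$ and the lowered points. Since $\psi$ is affine on $S$, we can send each unfinished point over $S$ to $\tau(\psi(\xi))$. One more projection along $(0,1)$ brings the lowered points to a common height above $2$. This polyhedron has cost $r+O(W^2)$ projections. ∎

*Proof of Proposition 3(ii).* The function $h$ has size at most $(D+2)M$. Choose a compact $X\subset\Omega$ of measure above $1-\delta$ that avoids the walls. Map $x$ to $(x,3)\in\mathbb R^{D+1}$, apply Lemma 6 with $Y=\emptyset$, and output the first coordinate. ∎

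*Proof of Proposition 2.* Let $\varphi_i$ be the cylindrical function on $C_i$, with direction $v_i$. Choose a compact $X\subset\Omega$ of measure above $1-\eta$ that avoids all walls and all hyperplanes $\{a_i=0\}$. Perturb each $a_i$ so that $\nabla a_i\cdot v_i\ne0$, keeping its sign on $X$ and keeping $\partial a_i/\partial x_D>0$. Rescale $v_i$ so that $\nabla a_i\cdot v_i=1$. Because the peeling is upward, we can choose $R$ so large that every $a_i$ is negative on $\tau(\tilde h(X))$.

We maintain the following invariant. Before stage $i$, each $x\in X$ belonging to an earlier cap has been moved to $\tau(\tilde h(x))$, and all other points of $X$ are in their original positions.

At stage $i$, let $Y$ be the set of current positions of the points of $X\setminus C_i$. It is compact and lies in $\{a_i<0\}\cap\{-R\le x_D\le1\}$. Apply $T_{a_i,v_i}$, which fixes $Y$ and flattens $X\cap C_i$ into $\{a_i=0\}$. By Lemma 5, move this image into $\{x_D=3\}$ by an affine isomorphism of hyperplanes, again fixing $Y$.

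Each $x\in X\cap C_i$ is now at $(\pi(x),3)$, where $\pi:\mathbb R^D\to\mathbb R^{D-1}$ is an affine surjection whose fibers are the lines parallel to $v_i$. Since $\varphi_i$ is cylindrical, it equals $\psi\circ\pi$ off its walls for some $\psi$ of size at most $s$, and $\pi(X\cap C_i)$ avoids the walls of $\psi$. Lemma 6 now restores the invariant.

Each stage uses $O(D^2s)$ projections. After $n$ stages, the first coordinate equals $\tilde h$ on all of $X$. ∎

## References

R. Arora, A. Basu, P. Mianjy, and A. Mukherjee. Understanding deep neural networks with rectified linear units. In *ICLR*, 2018.

S. Arya, G. D. da Fonseca, and D. M. Mount. Polytope approximation and the Mahler volume. In *SODA*, 2012.

Y. Cai. Achieve the minimum width of neural networks for universal approximation. In *ICLR*, 2023.

F.-L. Fan, R. Lai, and G. Wang. Quasi-equivalence of width and depth of neural networks. arXiv:2002.02515, 2020.

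B. Hanin. Universal function approximation by deep neural nets with bounded width and ReLU activations. *Mathematics*, 7(10):992, 2019.

B. Hanin and M. Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.

G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, second edition, 1952.

N. Kim, C. Min, and S. Park. Minimum width for universal approximation using ReLU networks on compact domain. In *ICLR*, 2024.

Z. Lu, H. Pu, F. Wang, Z. Hu, and L. Wang. The expressive power of neural networks: A view from the width. In *NeurIPS*, 2017.

S. Park, C. Yun, J. Lee, and J. Shin. Minimum width for universal approximation. In *ICLR*, 2021.

*Quantitative universal approximation and statistical estimation with narrow ReLU networks.* arXiv:2612.08525, 2026.

J. Stier. Trading width for depth: Exact and approximate serialization of shallow neural networks into deep narrow networks, with an extension to convolutional architectures. arXiv:2612.05557, 2026.

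G. Vardi, G. Yehudai, and O. Shamir. Width is less important than depth in ReLU neural networks. In *COLT*, 2022.
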